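\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bbR}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\ba}{\mathbf a}
\newcommand{\bd}{\mathbf d}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bp}{\mathbf p}
\newcommand{\bt}{\mathbf t}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
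\newcommand{\bzero}{\mathbf 0}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bxi}{\bm\xi}

\title{An Elementary Proof of the Convergence Rate of a Sieve MLE\\
for Singular Distributions in Deep Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Chae, Kim, Kim and Lin, which bounds the Wasserstein error of a deep generative model fitted by maximum likelihood to perturbed data. The statistical part needs no empirical process theory. After a slight increase of its variance, each density in the model is dominated pointwise by one of finitely many densities, so H\"older's inequality and a union bound give the Hellinger rate. The passage to the Wasserstein metric rests on one test function, the truncated distance to the support of the target. The network sieve is built from the standard approximation theorem for ReLU networks. The resulting bound is slightly stronger than the original: its failure probability is purely exponential, and no logarithm multiplies the noise level.
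\end{abstract}

\section{Introduction}

Let $\bX_1,\dots,\bX_n$ be independent copies of the $D$-dimensional random vector $\bX=\bff_*(\bZ)+\sigma_*\bxi$. Here $\bZ$ is a $d$-dimensional latent vector with a known law, $\bxi$ is an independent standard normal vector, and the generator $\bff_*$ and the noise level $\sigma_*$ are unknown. The target is the law $Q_*$ of $\bff_*(\bZ)$, which lives on a thin subset of $\bbR^D$. A natural estimator is obtained by maximizing the likelihood over a class of neural network generators and an interval of noise levels.

When $\sigma_*$ is very small, a small error in the generator has a large effect on the likelihood. \citet{chae2023} therefore add artificial Gaussian noise to the data before maximizing. Their main result (Theorem 9 there) shows that the $W_1$ error is then at most of order
\[
n^{-\beta_*/\{2(\beta_*+t_*)\}}(\log n)^{3/2}+\sigma_*\sqrt{\log n},
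\]
where $t_*$ and $\beta_*$ are the intrinsic dimension and the smoothness of $\bff_*$.

In this paper we reprove that result, in its non-asymptotic form and with the same dependence of the constants; see Theorem~\ref{thm:main}. We keep the plan of \citet{chae2023}, which is to bound the Hellinger error of the fitted density and then to remove the noise. Both steps are replaced by simpler arguments.

For the first step, the original proof bounds the uniform distance between mixture densities, builds two-sided brackets from an envelope and a tail cut-off, and evaluates an entropy integral. It then estimates two moments of a log-likelihood ratio and invokes Theorem 4 of \citet{wong1995}, which rests on a chaining argument. None of this is needed here. We use the pointwise domination in Lemma~\ref{lem:dom} and apply Markov's inequality once.

For the second step, one has to show that the fitted noise level is small. The original proof selects a tube around the support by a Gaussian tail bound, and reaches a contradiction by examining the size of the noise level and the position of a point relative to the support. We integrate the truncated distance to the support instead. A single inequality for bounded Lipschitz functions, \eqref{eq:test}, then controls both the fitted noise level and the Wasserstein error.

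No result of \citet{chae2023} is used in our proofs. We quote Kantorovich--Rubinstein duality, Whitney's extension theorem, and the approximation of a single H\"older function by a ReLU network \citep[Theorem 5]{sh2020}. The last two serve only to construct the sieve, and the original proof relies on the same approximation theorem.

Section~\ref{sec:model} describes the model and Section~\ref{sec:rate} states the results. Section~\ref{sec:disc} contains concluding remarks, and all proofs are in Appendix~\ref{sec:proofs}.

\subsection{Related Work}

The later analyses of this estimator that we know follow the original route. \citet{kwon2024} treat smooth densities by combining a variant of the bracketing lemma of \citet{chae2023} with the theorem of \citet{wong1995}. \citet{martinez2026} extend the theory to unions of manifolds. They use a bracketing bound of the same form, and cut out a neighborhood of the intersections in order to apply the original reach argument. \citet{chae2022} obtains a faster rate with a GAN type estimator, a result that does not concern the MLE.

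The tools in our Hellinger bound are classical. Markov's inequality for a fractional power of the likelihood ratio, followed by a union bound, appears in \citet{barron1991}, and one-sided brackets are used by \citet{zhang2006}. \citet{wong1995} already observed that approximation in a $\chi^2$ type divergence yields exponential bounds. Bracketing a normal density by a normal density of larger variance is familiar from finite mixtures \citep{genovese2000}. Recently, \citet{nguyen2026} and \citet{pham2026} have analyzed the MLE in Gaussian admixture and hidden Markov models through finite families of dominating functions. What we add is that these tools suffice for a generator sieve with vanishing noise, without the loss of even a logarithmic factor.

On the geometric side, the idea of bounding the fitted noise level by finding balls that miss the support is due to \citet{chae2023}. Lemma~\ref{lem:hole} is a version of their claim, valid at all scales; the property it expresses is known as porosity. We prove it by a penalized maximization in the manner of \citet{ekeland1974}, together with the computation of the gradient of a distance function in \citet[Theorem 4.8]{federer1959}. Lemma~\ref{lem:net} on networks is essentially due to \citet{sh2020}, and we include its derivation for completeness.

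\subsection{Notations and Definitions}

We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $Pg=\int g\,dP$. The density of $\cN(\bzero,\sigma^2\Id_D)$ is $\phi_\sigma$. For a map $\bff$ on the latent space $\cZ$, put $\|\bff\|=\sup_{\bz\in\cZ}|\bff(\bz)|_\infty$. The covering number $N(\zeta,\cF)$ is the least number of closed $\|\cdot\|$-balls of radius $\zeta$ that cover $\cF$; their centers need not belong to $\cF$. All maps and estimators are taken to be measurable.

The Hellinger distance is given by $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2=2-2\int\sqrt{pp'}$. By the Cauchy--Schwarz inequality, $\int|p-p'|\le 2d_H(p,p')$. For compactly supported laws, Kantorovich--Rubinstein duality states that $W_1(Q,Q')=\sup_g|Qg-Q'g|$, where $g$ ranges over the functions that are $1$-Lipschitz for the Euclidean norm \citep[Theorem 1.14]{villani2003}.

For $\beta>0$ and $k=\lceil\beta\rceil-1$, a function on $A$ belongs to $\cH^\beta_K(A)$ if its partial derivatives of orders $0,\dots,k$ are bounded by $K$ and those of order $k$ are $(\beta-k)$-H\"older with constant $K$.

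\section{Deep Generative Models}\label{sec:model}

Let $\bZ$ have law $P_Z$ on $\cZ\subset\bbR^d$. For $\bff:\cZ\to\bbR^D$ and $\sigma>0$, let $Q_\bff$ be the law of $\bff(\bZ)$ and $P_{\bff,\sigma}$ the law of $\bff(\bZ)+\sigma\bxi$. The latter has the positive density
\[
p_{\bff,\sigma}(\bx)=\int\phi_\sigma(\bx-\bff(\bz))\,dP_Z(\bz).
\]
A class $\cF$ of generators and numbers $0<\sigma_{\min}\le\sigma_{\max}$ determine the model
\[
\cP=\{p_{\bff,\sigma}:\bff\in\cF,\ \sigma\in[\sigma_{\min},\sigma_{\max}]\}.
\]

Let $\rho(x)=x\vee0$, and let $\rho_\bv(\bx)=\rho(\bx-\bv)$ coordinatewise. A network of depth $L$ and widths $\bp=(p_0,\dots,p_{L+1})$ is a map
\[
\bz\mapsto W_L\rho_{\bv_L}W_{L-1}\cdots W_1\rho_{\bv_1}W_0\bz,
\qquad W_l\in\bbR^{p_{l+1}\times p_l},\quad \bv_l\in\bbR^{p_l}.
\]
Its parameters are the entries of the $W_l$ and $\bv_l$. The class $\cF(L,\bp,s,K)$ consists of the networks $\bff$ with $p_0=d$, $p_{L+1}=D$ and $\|\bff\|\le K$ whose parameters lie in $[-1,1]$ and for which $W_1,\bv_1,\dots,W_L,\bv_L$ have at most $s$ nonzero entries in total. Our proofs remain valid if the entries of $W_0$ are also counted.

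\section{Convergence Rate of a Sieve MLE}\label{sec:rate}

After fixing the assumptions and the estimator, we state a Hellinger bound for an arbitrary generator class and a deterministic inequality that converts it into a Wasserstein bound. The main theorem follows by applying both to the perturbed data.

\subsection{Assumption on the True Distribution}

The observations have density $p_*=p_{\bff_*,\sigma_*}$, and $Q_*=Q_{\bff_*}$. In the main theorem $\bff_*$ belongs to the class $\cG=\cG(q,\bd,\bt,\bbeta,K)$ of compositions
\[
\bg_q\circ\cdots\circ\bg_0,\qquad \bg_i:(a_i,b_i)^{d_i}\to(a_{i+1},b_{i+1})^{d_{i+1}}.
\]
Here $d_0=d$, $d_{q+1}=D$, $|a_i|\vee|b_i|\le K$ and $\cZ\subset(a_0,b_0)^d$. Each coordinate of $\bg_i$ depends on at most $t_i$ variables and belongs to $\cH_K^{\beta_i}((a_i,b_i)^{t_i})$. Put $\widetilde\beta_i=\beta_i\prod_{l>i}(\beta_l\wedge1)$, and let $(\beta_*,t_*)$ be a pair $(\widetilde\beta_i,t_i)$ with the smallest ratio $\widetilde\beta_i/t_i$. A quantity is said to depend on $\cG$ if it depends on $(q,\bd,\bt,\bbeta,K)$.

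Let $\cM_*$ denote the closure of $\bff_*(\cZ)$. The geometric assumption is that of \citet[Theorem 7]{chae2023}.
\begin{itemize}
\item[(M)] The set $\cM_*$ has empty interior and reach at least $r_*>0$. The latter means that each point at distance less than $r_*$ from $\cM_*$ has exactly one nearest point in $\cM_*$.
\end{itemize}

\subsection{A Sieve MLE}

Given a tolerance $\eta_n\ge0$, a sieve MLE is a pair $(\hat\bff,\hat\sigma)\in\cF\times[\sigma_{\min},\sigma_{\max}]$ whose density $\hat p=p_{\hat\bff,\hat\sigma}$ satisfies
\begin{equation}\label{eq:mle}
\sum_{i=1}^n\log\hat p(\bX_i)\ge\sup_{p\in\cP}\sum_{i=1}^n\log p(\bX_i)-\eta_n .
\end{equation}
The corresponding estimator of $Q_*$ is $Q_{\hat\bff}$.

\subsection{Hellinger Convergence Rate}

The first lemma reduces the model to a finite set. The reduction costs a factor of only $e^{2D}$ in the likelihood of the whole sample, wherever the observations fall.

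\begin{lemma}\label{lem:dom}
Let $n\ge1$ and let $\cF$ be any generator class for which
\[
M=3n(\sigma_{\max}/\sigma_{\min})^2\,N(\sigma_{\min}/n,\cF)
\]
is finite. There is a set $\overline\cP$ of at most $M$ probability densities such that each $p\in\cP$ satisfies $p\le e^{2D/n}\bar p$ on all of $\bbR^D$ for some $\bar p\in\overline\cP$.
\end{lemma}

A union bound over $\overline\cP$ gives the following.

\begin{theorem}\label{thm:hel}
Let $\cF$ and $M$ be as in Lemma~\ref{lem:dom}. Assume that $\sigma_*\in[\sigma_{\min},\sigma_{\max}]$ and that $\|\bff_\circ-\bff_*\|\le\delta$ for some $\bff_\circ\in\cF$. If $\epsilon>0$ satisfies
\begin{equation}\label{eq:cond}
n\epsilon^2\ge18\log M+24D+6Dn\delta^2/\sigma_*^2,
\end{equation}
then every sieve MLE with $\eta_n\le n\epsilon^2/6$ satisfies $\Pr\{d_H(\hat p,p_*)>\epsilon\}\le e^{-n\epsilon^2/18}$.
\end{theorem}

For networks, $\delta$ and $M$ are governed by one size parameter $m$.

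\begin{lemma}\label{lem:net}
There is a constant $c=c(\cG)$ with the following property. For each integer $m\ge2$ there is an architecture $(L,\bp,s)$, depending only on $m$ and $\cG$, such that $\cF=\cF(L,\bp,s,K)$ satisfies:
\begin{itemize}
\item[(i)] for each $\bff_*\in\cG$ there is $\bff_\circ\in\cF$ with $\|\bff_\circ-\bff_*\|\le c\,m^{-\beta_*/t_*}$;
\item[(ii)] $\log N(\zeta,\cF)\le c\,m\log m\,\{(\log m)^2+\log\zeta^{-1}\}$ for $0<\zeta\le1$.
\end{itemize}
\end{lemma}

\subsection{Wasserstein Convergence Rate}

Put $R=K\sqrt D$, so that generators with $\|\bff\|\le K$ take values in the ball $\{|\bx|_2\le R\}$. Assumption (M) enters only through the next lemma, which says that $\cM_*$ leaves holes near every point and at every scale.

\begin{lemma}\label{lem:hole}
Assume (M) and $\|\bff_*\|\le K$, and let $A=3+R/r_*$. For every $\bx\in\bbR^D$ and $\sigma>0$, there is a point $\by$ with $|\by-\bx|_2\le A\sigma$ whose distance from $\cM_*$ is at least $\sigma$.
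\end{lemma}

Consequently, noise of level $\sigma$ carries a fixed fraction of any distribution to distance at least $\sigma/2$ from $\cM_*$. Under $P_*$, the mean distance to $\cM_*$ is at most $\sqrt D\sigma_*$. Comparing the two bounds the noise level of any density close to $p_*$, and leads to the following inequality.

\begin{theorem}\label{thm:was}
Assume (M) and $\|\bff_*\|\le K$. There is a constant $C_W=C_W(D,K,r_*)$ such that, for all $\bff$ with $\|\bff\|\le K$ and all $\sigma,\sigma_*>0$,
\[
W_1(Q_\bff,Q_*)\le C_W\{d_H(p_{\bff,\sigma},p_{\bff_*,\sigma_*})+\sigma_*\}.
\]
\end{theorem}

\subsection{Data Perturbation}

Set
\[
\alpha_*=\frac{\beta_*}{2(\beta_*+t_*)},\qquad\widetilde\sigma=n^{-\alpha_*},\qquad\widetilde\sigma_*^2=\sigma_*^2+\widetilde\sigma^2 .
\]
Add an independent $\cN(\bzero,\widetilde\sigma^2\Id_D)$ vector to each observation. The perturbed observations are independent with density $p_{\bff_*,\widetilde\sigma_*}$. Let $\hat p_{\rm per}$ and $\hat Q_{\rm per}$ be the estimators given by a sieve MLE computed from them.

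\begin{theorem}\label{thm:main}
Let $n\ge1$, and let $\bff_*\in\cG$ satisfy (M). Let $\sigma_*=n^{-\alpha}\le\sigma_{\max}$ and $\sigma_{\min}=n^{-\gamma}$, where $0\le\alpha\le\gamma$. There are an architecture $(L,\bp,s)$ depending only on $n$ and $\cG$, and constants $C=C(D,K,r_*)$ and $C'=C'(\cG,\sigma_{\max},\alpha,\gamma)$, for which the following holds. Put
\[
\epsilon_n^*=
\begin{cases}
C'\,n^{-\frac{\beta_*-t_*\alpha}{2\beta_*+t_*}}(\log n)^{3/2}&\text{if }\alpha<\alpha_*,\\[2pt]
C'\,n^{-\frac{\beta_*}{2(\beta_*+t_*)}}(\log n)^{3/2}&\text{if }\alpha\ge\alpha_*.
\end{cases}
\]
Then every sieve MLE over $\cF(L,\bp,s,K)$ with $\eta_n\le n\epsilon_n^{*2}/6$, computed from the perturbed data, satisfies
\begin{equation}\label{eq:main}
\Pr\big\{W_1(\hat Q_{\rm per},Q_*)>C(\epsilon_n^*+\sigma_*)\big\}\le e^{-n\epsilon_n^{*2}/18}.
\end{equation}
\end{theorem}

The conclusion of Theorem 9 in \citet{chae2023} is
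\begin{equation}\label{eq:orig}
\Pr\Big\{W_1(\hat Q_{\rm per},Q_*)>C_3\big(\epsilon_n^*+\sigma_*\sqrt{-\log\epsilon_n^*}\,\big)\Big\}\le5e^{-C_1n\epsilon_n^{*2}}+\frac{C_2}{n},
\end{equation}
where we read the square root as zero if $\epsilon_n^*>1$. It follows from \eqref{eq:main} with $C_1=1/18$, $C_2=0$ and $C_3=4C$. Indeed, the square root is at least one if $\epsilon_n^*\le1/e$, and otherwise $\sigma_*\le1<3\epsilon_n^*$.

\begin{remark}
Two hypotheses of Theorem~\ref{thm:main} are implicit in the original statement, which inherits them from the results used to prove it. One is a bound on the tolerance. Corollary 6 of \citet{chae2023} requires $\eta_n\le\epsilon_n^{*2}/6$, and we allow $n$ times as much.

The other is that $\cM_*$ has empty interior, which is assumed in their Theorem 7. It is automatic if $d<D$ and all $\beta_i\ge1$, since $\bff_*$ is then Lipschitz and $\cM_*$ is a null set. Neither their Theorem 7 nor Theorem~\ref{thm:was} holds without it. To see this, let $Q_*$ be $\cN(0,\tau^2)$ conditioned on $[-1,1]$, a set of infinite reach, and take $\bff=0$, $\sigma_*=\tau^2$ and $\sigma^2=\tau^2+\sigma_*^2$. As $\tau\to0$, the Hellinger distance is exponentially small, whereas $W_1(Q_\bff,Q_*)$ is of order $\tau$.
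\end{remark}

\section{Discussion}\label{sec:disc}

Chaining can be dispensed with because the entropy of a network class depends on the resolution only through its logarithm. One cover at the very fine resolution $\sigma_{\min}/n$ therefore has the same order of entropy as a cover at the scale of the estimation error. The same reasoning applies to other generator classes with this property, since Theorem~\ref{thm:hel} assumes nothing about their structure.

The proof also covers supports of zero reach, because the conclusion of Lemma~\ref{lem:hole} is preserved by finite unions. Suppose that it holds for $\cM_1$ and $\cM_2$ with constants $A_1$ and $A_2$. Starting from $\bx$, move by at most $A_1(A_2+1)\sigma$ to a point at distance at least $(A_2+1)\sigma$ from $\cM_1$. Then move by at most $A_2\sigma$ to a point at distance at least $\sigma$ from $\cM_2$. The final point is at distance at least $\sigma$ from both sets. Hence Theorems~\ref{thm:was} and~\ref{thm:main} hold when $\cM_*$ is a finite union of compact sets satisfying (M), with $C_W$ and $C$ depending also on the number of sets. In particular, Theorem~\ref{thm:was} applies to the stratified supports of \citet{martinez2026}, with no condition on how the strata intersect.

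\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:dom}}

Fix a minimal $(\sigma_{\min}/n)$-cover of $\cF$ and put $\omega=\sigma_{\min}^2/n$. Given $(\bff,\sigma)$, choose a center $\bar\bff$ with $\|\bff-\bar\bff\|\le\sigma_{\min}/n$, and an integer multiple $\bar\sigma^2$ of $\omega$ with $\omega\le\bar\sigma^2-\sigma^2\le2\omega$. At most $\sigma_{\max}^2/\omega+2\le3\sigma_{\max}^2/\omega$ multiples can occur, so there are at most $M$ densities $p_{\bar\bff,\bar\sigma}$. They form the set $\overline\cP$.

By the triangle and Cauchy--Schwarz inequalities,
\[
\frac{|\bx-\bar\bff(\bz)|_2^2}{\bar\sigma^2}
\le\frac{|\bx-\bff(\bz)|_2^2}{\sigma^2}+\frac{|\bff(\bz)-\bar\bff(\bz)|_2^2}{\bar\sigma^2-\sigma^2}
\le\frac{|\bx-\bff(\bz)|_2^2}{\sigma^2}+\frac Dn .
\]
Moreover, $(\bar\sigma/\sigma)^D\le(1+2/n)^{D/2}\le e^{D/n}$. Hence $\phi_\sigma(\bx-\bff(\bz))\le e^{2D/n}\phi_{\bar\sigma}(\bx-\bar\bff(\bz))$, and we integrate with respect to $P_Z$. \qed

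\subsection{Proof of Theorem~\ref{thm:hel}}

Let $p_\circ=p_{\bff_\circ,\sigma_*}$, which belongs to $\cP$. The Cauchy--Schwarz inequality in $\bz$, followed by a Gaussian integral in $\bx$, gives
\[
\int\frac{p_*^2}{p_\circ}
\le\iint\frac{\phi_{\sigma_*}(\bx-\bff_*(\bz))^2}{\phi_{\sigma_*}(\bx-\bff_\circ(\bz))}\,d\bx\,dP_Z(\bz)
=\int e^{|\bff_*-\bff_\circ|_2^2/\sigma_*^2}\,dP_Z
\le e^{D\delta^2/\sigma_*^2}.
\]
Therefore, for any density $\bar p$, H\"older's inequality yields
\begin{equation}\label{eq:holder}
\int\Big(\frac{\bar p}{p_\circ}\Big)^{1/3}p_*
\le\Big(\int\sqrt{\bar p\,p_*}\Big)^{2/3}\Big(\int\frac{p_*^2}{p_\circ}\Big)^{1/3}
\le\exp\Big\{\frac{D\delta^2/\sigma_*^2-d_H^2(\bar p,p_*)}3\Big\}.
\end{equation}

Suppose that $d_H(\hat p,p_*)>\epsilon$, and take $\bar p\in\overline\cP$ with $\hat p\le e^{2D/n}\bar p$. Then $\int\sqrt{\hat p\,\bar p}\ge e^{-D/n}$, so $d_H^2(\hat p,\bar p)\le2D/n$. From $\epsilon^2<2d_H^2(\hat p,\bar p)+2d_H^2(\bar p,p_*)$ and from \eqref{eq:mle}, respectively, we obtain
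\[
n\,d_H^2(\bar p,p_*)>\frac{n\epsilon^2}2-2D
\qquad\text{and}\qquad
\prod_{i=1}^n\frac{\bar p(\bX_i)}{p_\circ(\bX_i)}\ge e^{-2D-\eta_n}.
\]
For each fixed $\bar p\in\overline\cP$ that satisfies the first inequality, we bound the probability of the second by Markov's inequality for the cube root of the product, using independence and \eqref{eq:holder}. Summing over these $\bar p$ gives
\[
\Pr\{d_H(\hat p,p_*)>\epsilon\}
\le M\exp\Big\{\frac{4D+\eta_n+Dn\delta^2/\sigma_*^2}3-\frac{n\epsilon^2}6\Big\}.
\]
By \eqref{eq:cond} and $\eta_n\le n\epsilon^2/6$, the right side is at most $e^{-n\epsilon^2/18}$. \qed

\subsection{Proof of Lemma~\ref{lem:net}}

We use two published facts.
\begin{itemize}
\item[(a)] \emph{Whitney extension} \citep[Chapter VI, Theorem 4]{stein1970}. A function in $\cH_K^\beta$ on a cube in $\bbR^t$ extends to a function in $\cH^\beta_{K'}(\bbR^t)$, where $K'=K'(t,\beta,K)$. (On a cube, the compatibility conditions of that theorem follow from Taylor's formula.)
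\item[(b)] \emph{ReLU approximation} \citep[Theorem 5]{sh2020}. There is $c_0=c_0(t,\beta,B)$ such that, for all $g\in\cH^\beta_B([0,1]^t)$ and all integers $k\ge1$ and $J\ge c_0$, some network approximates $g$ uniformly within $c_0(J2^{-k}+J^{-\beta/t})$. It has depth at most $c_0k$, widths at most $c_0J$, and at most $c_0Jk$ nonzero parameters, all in $[-1,1]$.
\end{itemize}
In this proof, the constants implied by $\lesssim$ depend only on $\cG$.

\medskip
(i) Call a network \emph{small} if its parameters lie in $[-1,1]$, its depth is $\lesssim\log m$, its widths are $\lesssim m$, and it has $\lesssim m\log m$ nonzero parameters. The identity $x=\rho(x)-\rho(-x)$ allows us to compose two networks through one extra layer, and also to add layers that leave the output unchanged. Thus a bounded number of small networks, with inputs and outputs of bounded dimension, can be composed or run in parallel to form a small network. An affine map with bounded dimensions and coefficients is small as well: use repeated hidden units $\rho(\pm x_j)$ and $\rho(0+1)$.

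Write $\bff_*=\bg_q\circ\cdots\circ\bg_0$ and extend the coordinates of each $\bg_i$ by (a). The extended $\bg_i$ is bounded and $(\beta_i\wedge1)$-H\"older on $\bbR^{d_i}$. Put $B_0=K$ and do the following for $i=0,\dots,q$. Rescale $[-B_i,B_i]^{t_i}$ to the unit cube, and apply (b) to each coordinate of $\bg_i$ with $J=m\vee\lceil c_0\rceil$ and $k=\lceil(1+\beta_i/t_i)\log_2J\rceil$. This gives a small network $\hat\bg_i$ with
\[
|\hat\bg_i-\bg_i|_\infty\lesssim m^{-\beta_i/t_i}\quad\text{on }[-B_i,B_i]^{d_i}.
\]
In particular, $|\hat\bg_i|_\infty$ is bounded on this cube by a constant depending only on $\cG$, which we take as $B_{i+1}$.

The errors $e_i=\|\hat\bg_i\circ\cdots\circ\hat\bg_0-\bg_i\circ\cdots\circ\bg_0\|$ satisfy $e_i\lesssim m^{-\beta_i/t_i}+e_{i-1}^{\beta_i\wedge1}$, with $e_{-1}=0$. Since $x\mapsto x^{\beta_i\wedge1}$ is subadditive,
\[
e_q\lesssim\sum_{i=0}^qm^{-\widetilde\beta_i/t_i}\lesssim m^{-\beta_*/t_*}.
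\]
Let $\bff_\circ$ be the small network $\hat\bg_q\circ\cdots\circ\hat\bg_0$ with its last matrix multiplied by $K/(K+e_q)$. As $\|\bff_*\|\le K$, we have $\|\bff_\circ\|\le K$ and $\|\bff_\circ-\bff_*\|\le2e_q$. By adding layers and inactive units, we place $\bff_\circ$ in a class $\cF(L,\bp,s,K)$ that does not depend on $\bff_*$. It has $L\lesssim\log m$, $s\lesssim m\log m$, and a common hidden width $w$ with $d\vee D\le w\lesssim m$.

\medskip
(ii) A network in this class has $T\le2(L+1)w^2$ parameters, of which at most $S=s+dw$ are nonzero. For $\bz\in\cZ$, let $\bh_0=\bz,\bh_1,\dots,\bh_{L+1}=\bff(\bz)$ be the outputs of its layers. By induction, $1+|\bh_l|_\infty\le(K+1)(w+1)^l$. Round each parameter toward zero to a multiple of $\theta\in(0,1]$. Since $\rho$ is $1$-Lipschitz, the resulting change $\Delta_l$ of $\bh_l$, measured in $|\cdot|_\infty$, satisfies $\Delta_0=0$ and
\[
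\Delta_l\le w\Delta_{l-1}+\theta(w|\bh_{l-1}|_\infty+1)\le w\Delta_{l-1}+\theta(K+1)(w+1)^l .
\]
Hence $\Delta_{L+1}\le\Lambda\theta$, where $\Lambda=(L+1)(K+1)(w+1)^{L+1}$. A rounded network is specified by $S$ pairs of a position and a value, so there are at most $(3T/\theta)^S$ of them. Taking $\theta=\zeta/\Lambda$ gives $\log N(\zeta,\cF)\le S\log(3T\Lambda/\zeta)$. Finally, $S\lesssim m\log m$ and $\log(3T\Lambda)\lesssim(\log m)^2$. \qed

\subsection{Proof of Lemma~\ref{lem:hole}}

Let $u$ be the Euclidean distance to $\cM_*$. If $\sigma>r_*$, move $\bx$ directly away from the origin by $R+\sigma\le A\sigma$. The new point $\by$ has $|\by|_2\ge R+\sigma$, and so $u(\by)\ge\sigma$.

Let $\sigma\le r_*$. As $\cM_*$ has empty interior, there is $\bx'\notin\cM_*$ with $|\bx'-\bx|_2\le\sigma$. The continuous function
\[
\psi(\by)=\{u(\by)\wedge\sigma\}-\tfrac12|\by-\bx'|_2
\]
tends to $-\infty$ at infinity, so it has a maximizer $\by$. From $\psi(\by)\ge\psi(\bx')>0$ we get $u(\by)>0$ and $|\by-\bx'|_2<2\sigma$. Thus $|\by-\bx|_2\le3\sigma$, and it remains to show that $u(\by)\ge\sigma$.

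Suppose not. Then $\by$ has a unique nearest point $\ba\in\cM_*$. Put $\bv=(\by-\ba)/|\by-\ba|_2$, and let $\ba_h\in\cM_*$ be a nearest point to $\by+h\bv$. As $h\downarrow0$, each limit point of $\ba_h$ is a nearest point to $\by$, so $\ba_h\to\ba$ by compactness. Hence the unit vectors $\bv_h=(\by-\ba_h)/|\by-\ba_h|_2$ tend to $\bv$. Now
\[
u(\by+h\bv)\ge\bv_h^T(\by+h\bv-\ba_h)\ge u(\by)+h\,\bv_h^T\bv .
\]
For small $h>0$ this gives $\psi(\by+h\bv)\ge\psi(\by)+h(\bv_h^T\bv-\tfrac12)>\psi(\by)$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:was}}

Write $P=P_{\bff,\sigma}$ and $b=2R\,d_H(p_{\bff,\sigma},p_*)+\sqrt D\sigma_*$. Since $\mathbb E|\bxi|_2\le\sqrt D$, every $1$-Lipschitz function $g:\bbR^D\to[0,2R]$ satisfies
\begin{equation}\label{eq:test}
|Pg-Q_*g|\le|(P-P_*)(g-R)|+|P_*g-Q_*g|\le b .
\end{equation}
It also satisfies $|Pg-Q_\bff g|\le\sqrt D\sigma$. Such functions suffice in the dual formula for $W_1(Q_\bff,Q_*)$. Indeed, both laws live on the ball $\{|\bx|_2\le R\}$, so we may subtract from any $1$-Lipschitz function its minimum over the ball and then truncate it to $[0,2R]$. Therefore $W_1(Q_\bff,Q_*)\le b+\sqrt D\sigma$. As $W_1(Q_\bff,Q_*)\le2R$ too, we have
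\begin{equation}\label{eq:tri}
W_1(Q_\bff,Q_*)\le b+\sqrt D\,(\sigma\wedge4R).
\end{equation}

Now take $g=u\wedge2R$, where $u$ is the distance to $\cM_*$, so that $Q_*g=0$. For any $\bx$, let $\by$ be as in Lemma~\ref{lem:hole}. On the ball of radius $\sigma/2$ about $\by$ we have $g\ge(\sigma\wedge4R)/2$, and $\bx+\sigma\bxi$ falls in this ball with probability at least
\[
\kappa=\min_{|\bv|_2\le A}\Pr\{|\bxi-\bv|_2\le1/2\}>0 .
\]
Averaging over $\bx\sim Q_\bff$ and using \eqref{eq:test}, we find $\kappa(\sigma\wedge4R)/2\le Pg\le b$. Then \eqref{eq:tri} gives $W_1(Q_\bff,Q_*)\le(1+2\sqrt D/\kappa)\,b$, where $\kappa$ depends only on $(D,K,r_*)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For $n=1$ the right side of \eqref{eq:main} equals one, so let $n\ge2$. Use the architecture of Lemma~\ref{lem:net} with $m=\lceil n\widetilde\sigma^2\rceil=\lceil n^{t_*/(\beta_*+t_*)}\rceil$, and note that $2\le m\le n$. By part (i) we may take $\delta=c\,\widetilde\sigma^2$, so that $n\delta^2/\widetilde\sigma_*^2\le c^2n\widetilde\sigma^2$. By part (ii) with $\zeta=n^{-1-\gamma}$, $\log M$ is at most a constant multiple of $n\widetilde\sigma^2(\log n)^3$. Hence there is $C_0=C_0(\cG,\sigma_{\max},\gamma)\ge2$ such that \eqref{eq:cond}, with $\widetilde\sigma_*$ in place of $\sigma_*$, holds whenever
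\begin{equation}\label{eq:eps}
\epsilon\ge C_0\,\widetilde\sigma(\log n)^{3/2}.
\end{equation}

Put $\epsilon=\epsilon_n^*+\sigma_*$ and $C=2R\vee3C_W$. Since $W_1(\hat Q_{\rm per},Q_*)\le2R$, there is nothing to prove if $\epsilon\ge1$. This covers $\alpha=0$. For $\alpha>0$, choose $n_0=n_0(\cG,\sigma_{\max},\alpha,\gamma)$ such that every $n\ge n_0$ satisfies $\widetilde\sigma_*\le\sigma_{\max}$ and, if $\alpha<\alpha_*$, also $\sigma_*\ge C_0\widetilde\sigma(\log n)^{3/2}$. Then choose $C'\ge C_0$ so large that $\epsilon_n^*\ge1$ for $2\le n<n_0$.

It remains to treat $n\ge n_0$. Here $\widetilde\sigma_*\in[\sigma_{\min},\sigma_{\max}]$. Inequality \eqref{eq:eps} holds because of the term $\sigma_*$ if $\alpha<\alpha_*$, and because of the term $\epsilon_n^*$ otherwise. In particular, $\widetilde\sigma_*\le\sigma_*+\widetilde\sigma\le2\epsilon$. By Theorem~\ref{thm:hel} applied to the perturbed data, $d_H(\hat p_{\rm per},p_{\bff_*,\widetilde\sigma_*})\le\epsilon$ except on an event of probability at most $e^{-n\epsilon^2/18}\le e^{-n\epsilon_n^{*2}/18}$. Outside that event, Theorem~\ref{thm:was} gives
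\[
W_1(\hat Q_{\rm per},Q_*)\le C_W(\epsilon+\widetilde\sigma_*)\le3C_W\,\epsilon\le C(\epsilon_n^*+\sigma_*),
\]
which proves \eqref{eq:main}. \qed

\end{document}
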